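# Sharp regret rates for randomly initialized nonlinear models in Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear surrogate can be made to explore by regularizing it toward a fresh random initialization in every round and querying its maximizer. Oliveira (2026) proved an asymptotic $\widetilde O(\sqrt T)$ regret bound for this policy on finite domains with a unique optimum. We show that, under the same hypotheses, the regret is almost surely polylogarithmic, and we determine the worst-case power of the logarithm. We then prove finite-time bounds on arbitrary domains, with no gap or uniqueness condition. For small-ball dimension $d$ and information-gain exponent $a$, a suitable regularization schedule gives regret $\widetilde O(T^{1-\mu})$, where $\mu=\min\{(1-a)/4,\ 1/(2+d(1+a))\}$. For every Matérn kernel, no non-decreasing schedule achieves a better worst-case exponent. The finite-domain guarantee also extends to likelihood-free methods whose thresholds relabel past data.

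## 1 Introduction

Neural networks and other nonlinear surrogates rarely come with a tractable posterior. Oliveira (2026) studies a Bayesian optimization (BO) policy that needs none. In round $t$ it draws an initialization, fits the data with a penalty of weight $\lambda_t$ on the distance to that initialization, and queries the maximizer of the fit.

The main result of that paper, its Theorem 4.4, assumes a finite domain, a unique optimum and $\lambda_t\asymp\log^q t$ with $q>1$. It states that, with probability at least $1-\delta$,

$$R_T=O\big(\sqrt T\,(\log T)^{\zeta+q(1+d/4)}\big),$$

where $d$ and $\zeta$ are the small-ball and tail exponents of the initialization. The bound is asymptotic, and its proof counts exact visits to the optimum. Continuous domains and changing utility thresholds are left open.

We keep the policy and strengthen the theorem in three ways.

First, under the same hypotheses, $R_T=O(\log^{q+2\zeta}T)$ almost surely, and this order is attained (Theorem 4.2). The factor $\sqrt T$ disappears, as does $d$. Uniqueness of the optimum and the polynomial small-ball condition are unnecessary.

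Second, we obtain finite-time, gap-free bounds on arbitrary domains (Theorem 4.4) and prove that their exponent is optimal for the policy (Theorem 4.5). This is the main technical contribution. The upper bound links each query to the optimal value through a chain of earlier queries, whose initializations lie at geometrically spaced distances from the objective. The lower bound constructs models that fit the noise well enough to keep the policy away from the optimum.

Third, we extend the finite-domain rate to classifiers trained with adaptive thresholds (Proposition 4.6).

## 2 Problem setting and background

### 2.1 Adaptive data collection

Let $\mathcal G=\{g(\cdot,\theta):\theta\in\Theta\}$ be a class of real functions on a domain $\mathcal X$. The class need not be convex. In round $t\ge1$ the learner selects $x_t$ and receives a noisy observation $y_t$ of $f(x_t)$. The instant and cumulative regrets are

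$$r_t=\sup_x f(x)-f(x_t),\qquad R_T=\sum_{t\le T}r_t .$$

### 2.2 Loss functions

Write $\ell_y(s)$ for the loss of predicting $s$ when the label is $y$. Except in Section 4.5, we work under the following condition, taken from Oliveira (2026).

**Assumption 1 (Loss and noise).** The objective $f$ belongs to $\mathcal G$. Each $\ell_y$ is twice differentiable, with $\ddot\ell_y\ge\alpha>0$ on an interval containing all model outputs. The score $\xi_t=\dot\ell_{y_t}(f(x_t))$ is $\sigma_\ell^2$-sub-Gaussian conditionally on everything up to the choice of $x_t$.

Squared loss with sub-Gaussian noise satisfies this with $\alpha=1$.

## 3 RKHS geometry and information gain

We assume that $\mathcal G$ lies in a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ with norm $\|\cdot\|$ and kernel $k_{\mathcal G}$. The features $\phi(x)=k_{\mathcal G}(\cdot,x)$ satisfy $\|\phi(x)\|\le\kappa$. Oliveira (2026, Lemmas 3.1 and 3.2) constructs such a space from a kernel $k_\Theta$ on the parameters. For sufficiently smooth models, that construction gives $k_{\mathcal G}\preceq Ck$ with $k$ a Matérn kernel.

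Because the regularization grows with time, we measure information gain as a function of the ratio $z$ of sample size to regularization:

$$\gamma(z)=\sup_{P}\log\det\Big(\mathrm{Id}+\alpha z\int\phi(x)\otimes\phi(x)\,dP(x)\Big).$$

The supremum is over finitely supported probability measures. The function $\gamma$ is non-decreasing, $\gamma(z)/z$ is non-increasing, and $\gamma(z)\le\alpha\kappa^2z$.

**Assumption 2 (Kernel).** For some $a\in[0,1)$, $b\ge1$ and $C_\gamma$, we have $\gamma(z)\le C_\gamma z^a\log^b(e+z)$ for all $z\ge1$.

**Lemma 3.1.**

1. If $\mathcal X$ is compact and $k_{\mathcal G}$ is continuous, then $\gamma(z)=o(z)$.
2. If $k_{\mathcal G}$ has finite rank, Assumption 2 holds with $a=0$ and $b=1$.
3. If $\mathcal X\subseteq[0,1]^m$ and $k_{\mathcal G}\preceq Ck$ for a Matérn kernel of smoothness $\nu>0$, it holds with $a=m/(2\nu+m)$ and $b=1$.

These estimates are standard in form. All proofs are in Appendix B.

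## 4 On the cumulative regret of randomly initialized models

### 4.1 Randomized policies

A *schedule* is a deterministic, positive, non-decreasing sequence $(\lambda_t)_{t\ge1}$. In round $t$, the policy draws $u_t\in\mathcal G$ from a fixed prior, independently of the past, and computes

$$g_t\in\arg\min_{g\in\mathcal G}\ \frac{\lambda_t}2\|g-u_t\|^2+\sum_{i<t}\ell_{y_i}(g(x_i)),\qquad x_t\in\arg\max_{x\in\mathcal X} g_t(x). \tag{1}$$

Up to a shift of the time index, this is the policy of Oliveira (2026). We assume that the optimizers exist and are selected measurably. Put $\rho_t=\|u_t-f\|$. We say that the prior *supports* $f$ if $\mathbb P(\rho_1\le r)>0$ for every $r>0$. Our finite-time rates use the quantitative condition of the earlier theorem.

**Assumption 3 (Prior).** There are $c_\star,d,A,\zeta>0$ such that

$$\mathbb P(\rho_1\le r)\ge c_\star r^d\quad(0<r\le1),\qquad \mathbb P\big(\rho_1>A(1+s)^\zeta\big)\le e^{-s}\quad(s>0).$$

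### 4.2 Generalization error bounds

Let $h_t=g_t-f$ and $V_t=\sum_{i<t}\phi(x_i)\otimes\phi(x_i)$. Define

$$\sigma_t(x)^2=\big\langle\phi(x),(\mathrm{Id}+\alpha V_t/\lambda_t)^{-1}\phi(x)\big\rangle,\qquad B_t^2=\frac{\sigma_\ell^2}{\alpha\lambda_t}\Big(\gamma(t/\lambda_t)+2\log\frac{t(t+1)}\delta\Big).$$

**Lemma 4.1.** In every round,

$$\lambda_t\|g_t-u_t\|^2+\alpha\sum_{i<t}h_t(x_i)^2+2\sum_{i<t}\xi_ih_t(x_i)\le\lambda_t\rho_t^2. \tag{2}$$

With probability at least $1-\delta$,

$$|h_t(x)|\le2(\rho_t+B_t)\,\sigma_t(x)\qquad\text{for all }t\text{ and }x. \tag{3}$$

Inequality (3) is a variant of Theorem 4.1 of Oliveira (2026), with the current regularization in the determinant.

### 4.3 Approximate Thompson sampling on finite domains

Let $\Delta_x=\max f-f(x)$, and let $N_T(x)$ count the queries of $x$ in the first $T$ rounds. An *envelope* is a deterministic, positive, non-decreasing sequence $\bar\rho_t$ with $\sum_t\mathbb P(\rho_t>\bar\rho_t)<\infty$.

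**Theorem 4.2 (Finite domains).** Suppose that $\mathcal X$ is finite, the prior supports $f$, $\lambda_t/\log\log t\to\infty$, and $\lambda_t\bar\rho_t^2=o(t)$ for an envelope $\bar\rho_t$. Then, almost surely, every suboptimal $x$ satisfies

$$\limsup_{T\to\infty}\frac{N_T(x)}{\lambda_T\bar\rho_T^2}\le\frac1{\alpha\Delta_x^2}. \tag{4}$$

In particular, under Assumption 3 and with $\lambda_t\asymp\log^qt$ for any $q>0$,

$$R_T=O(\log^{q+2\zeta}T)\quad\text{almost surely}.$$

Both statements are sharp. For every $d,\zeta>0$ there is a three-point problem with a unique optimum, satisfying Assumptions 1 and 3, such that every schedule $\lambda_t\sim c\log^qt$ gives $R_T\sim c\log^{q+2\zeta}T$ almost surely. On this problem (4) is an equality for one point and a suitable envelope.

If $\rho_1$ is bounded, as it is when $k_\Theta$ is bounded, the theorem gives $R_T=O(\lambda_T)$. This can be smaller than $\log T$. Logarithmic lower bounds on expected regret do not apply to almost sure rates.

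### 4.4 Approximate Thompson sampling on general domains

On a continuous domain the optimum may never be queried. However, $x_t$ is at least as good as every earlier query according to $g_t$. An earlier query is a useful comparator if both its regret and its variance are small. Accurate initializations give small regret, but they are too rare to guarantee small variance. The next lemma passes from accurate initializations to typical ones, one scale at a time. Set

$$W(z)^2=(\alpha^{-1}+\kappa^2/\lambda_1)\,\gamma(z)/z .$$

**Lemma 4.3 (Chaining).** Suppose (3) holds. Let $n\ge1$ and $\varepsilon\ge\max_{n<t\le4n}B_t$. Let $I_0,\dots,I_J$ be nonempty sets of rounds in $(n,2n]$, each entirely preceding the next, with $\rho_i\le2^j\varepsilon$ for $i\in I_j$. Put $W_j=W(|I_j|/\lambda_{4n})$. Then

$$\frac1{2n}\sum_{2n<t\le4n}r_t\le8\kappa\varepsilon+12\sum_{j=0}^J2^j\varepsilon W_j+4W_J\Big(\frac1{2n}\sum_{2n<t\le4n}(\rho_t+\varepsilon)^2\Big)^{1/2}.$$

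The resulting rates are expressed through

$$D=\max\Big\{d,\frac2{1-a}\Big\},\qquad \mu=\frac1{2+D(1+a)}=\min\Big\{\frac{1-a}4,\ \frac1{2+d(1+a)}\Big\}.$$

**Theorem 4.4 (General domains).** Let $\mathcal X$ be arbitrary.

1. Suppose that $\gamma(z)=o(z)$, the prior supports $f$, and $\mathbb E\rho_1^2<\infty$. Then the schedule $\lambda_t=\sqrt t$ gives $R_T/T\to0$ almost surely.

2. Suppose Assumptions 2 and 3 hold. Let $\lambda_t=t^\beta$ with $a/(1+a)<\beta<1$, and put
$$\mu_\beta=\min\Big\{\frac{1-\beta}D,\ \frac{\beta(1+a)-a}2\Big\}.$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R_T\le C\,T^{1-\mu_\beta}\log^{b+\zeta+1}(eT/\delta)\qquad\text{for all }T\ge1 .$$
The constant $C$ depends only on $\beta$, $\kappa$ and the constants in Assumptions 1–3. The choice $\beta=1-D\mu$ gives $\mu_\beta=\mu$.

Part 1 covers every continuous kernel on a compact domain with a single schedule. Part 2 is sublinear for every Matérn smoothness and every $d$.

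To state the converse, fix $d>0$ and a Matérn kernel $k$ of smoothness $\nu$ on $[0,1]^m$. A *problem* consists of a model class with its RKHS, a prior, and an objective in the class. Let $\mathfrak P$ be the family of problems on $[0,1]^m$, with squared loss and independent standard Gaussian noise, for which

- $k_{\mathcal G}\preceq k$ and $f$ has a unique maximizer;
- $\rho_1\le2$, and $\mathbb P(\rho_1\le r)\ge r^d/4$ for $0<r\le1$.

Theorem 4.4(2) holds uniformly over $\mathfrak P$.

**Theorem 4.5 (Optimality of the exponent).** Let $a=m/(2\nu+m)$. For every schedule and every $\mu'>\mu$, there are infinitely many $T$ such that some problem in $\mathfrak P$ satisfies

$$\mathbb P\big(R_T\ge T^{1-\mu'}\big)\ge10^{-4}.$$

The same holds, with $\mu$ evaluated at $a=0$, for the problems in $\mathfrak P$ whose kernel $k_{\mathcal G}$ has rank two.

Thus $1-\mu$ is the best worst-case exponent of policy (1). In particular, the earlier $\widetilde O(\sqrt T)$ rate has no uniform, gap-free version.

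### 4.5 General acquisition functions

Likelihood-free BO trains a classifier on the labels $\mathbb I[y_i\ge\tau_t]$, $i<t$ (Tiao et al., 2021; Song et al., 2022). Changing the threshold $\tau_t$ relabels the past, so the scores no longer form a martingale. The proof of Theorem 4.2 needs only bounds on the score sums at each point, and these hold uniformly in the threshold.

Let $y_t=f(x_t)+\epsilon_t$. Suppose that the noise is i.i.d., independent of the initializations, and has a continuous distribution function $F$ that is strictly increasing on $\mathbb R$. Put $p_\tau(x)=1-F(\tau-f(x))$.

**Proposition 4.6 (Changing thresholds).** Let $\mathcal X$ be finite. Run (1) with the labels $\mathbb I[y_i\ge\tau_t]$, using squared loss, or cross-entropy loss with outputs in $(0,1)$. Suppose that $\tau_t$ is determined by the first $t-1$ rounds and, almost surely, eventually lies in a fixed compact interval $\mathcal T$. Suppose also that, for each $\tau\in\mathcal T$, $p_\tau\in\mathcal G$ and the prior supports $p_\tau$.

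If $\bar\rho_t$ is an envelope for $\|u_t\|$, $\lambda_t/\log\log t\to\infty$ and $\lambda_t\bar\rho_t^2=o(t)$, then $R_T=O(\lambda_T\bar\rho_T^2)$ almost surely.

Empirical quantiles at a fixed level in $(0,1)$ meet the threshold condition, since they stay within $\max|f|$ of the empirical noise quantiles.

## 5 Practical implementation

**Computable regularizers.** Oliveira (2026, Section 5) replaces the distance in (1) by $\|k_\Theta(\cdot,\theta)-k_\Theta(\cdot,\theta')\|_{\mathcal H_\Theta}$. The upper bounds in Theorems 4.2 and 4.4 use only that models are vectors in a Hilbert space and that evaluation is an inner product. They therefore cover this version, with $\phi(x)=g(x,\cdot)$ and $\rho_t$ measured in the new distance.

**Inexact training.** Optimality of $g_t$ enters these upper bounds only through (2). It suffices that the regularized loss of $g_t$ be no larger than that of $f$.

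## 6 Related work

The policy, its RKHS formulation and the use of recurring accurate initializations are due to Oliveira (2026). We know of no other regret analysis of (1) for nonconvex classes. Random regularization centres also appear in randomized prior functions (Osband et al., 2018) and anchored ensembles (Pearce et al., 2020). Oliveira et al. (2022) analyze likelihood-free BO with kernel classifiers.

Other randomized methods attain $\widetilde O(\sqrt T)$ regret in linear or generalized linear models through mechanisms absent from (1). These include inflated posterior covariances (Agrawal and Goyal, 2013), perturbed rewards (Kveton et al., 2020), and an optimistic term in the posterior (Li et al., 2026). Cowan and Katehakis (2015) obtain arbitrarily slow almost sure regret for independent arms with policies based on sample means. Theorem 4.2 shows a related effect for nonlinear fitting.

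Our proofs borrow several ideas. The use of a single low-variance comparator comes from Agrawal and Goyal (2013); Lemma 4.3 iterates it in the manner of Dudley's chaining. Whitehouse et al. (2023) use polynomially large regularization for GP-UCB. Lemma 3.1 combines the projection argument of Vakili et al. (2021) with the interpolation estimate of Wu and Schaback (1993). The lower bound draws on disjoint bumps (Scarlett et al., 2017), small prior mass at the true model (Liu and Li, 2016), and decoys for greedy learning (Slivkins et al., 2025).

## 7 Discussion and limitations

Regularization must be strong enough for an accurate initialization to outweigh the noise, and weak enough for the data to correct an inaccurate one. On a fixed finite problem, a very slowly growing schedule does both. Uniformly over problems, the two requirements force the exponent $1-\mu$.

Like the theorem it improves, Theorem 4.2 is asymptotic, and its transient depends on the gaps, the prior and the sample path. Theorem 4.5 concerns policy (1) with a schedule that does not depend on the horizon. Its problems vary with $T$ and use specially constructed nonconvex classes, so particular architectures, or other policies, may do better. All results assume realizability. Changing thresholds on continuous domains remain open.

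## A Auxiliary results

**Lemma A.1 (Abbasi-Yadkori, 2012, Corollary 3.6).** Let $v_i$ be predictable vectors in a separable Hilbert space, and let $\xi_i$ be adapted and conditionally $\sigma_\ell^2$-sub-Gaussian. Fix $\lambda>0$ and put $U_t=\sum_{i\le t}v_i\otimes v_i$. With probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{i\le t}\xi_iv_i\Big\|^2_{(\lambda\mathrm{Id}+U_t)^{-1}}\le\sigma_\ell^2\big(\log\det(\mathrm{Id}+U_t/\lambda)+2\log(1/\delta)\big).$$

**Lemma A.2.** Let $\Lambda\ge\lambda_1$ and $s_t(x)^2=\langle\phi(x),(\mathrm{Id}+\alpha V_t/\Lambda)^{-1}\phi(x)\rangle$. Every finite nonempty set $I$ of rounds satisfies

$$\frac1{|I|}\sum_{i\in I}s_i(x_i)^2\le W(|I|/\Lambda)^2 .$$

*Proof.* Removing the rounds outside $I$ from $V_i$ can only increase $s_i$. The rank-one determinant formula then gives

$$\sum_{i\in I}\log\big(1+\alpha s_i(x_i)^2/\Lambda\big)\le\gamma(|I|/\Lambda).$$

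Now use $\log(1+y)\ge y/(1+y)$ and $s_i\le\kappa$. ∎

**Lemma A.3 (Bumps).** For a Matérn kernel $k$ on $[0,1]^m$, there is $c_0\in(0,1]$ with the following property. For every integer $K\ge0$ and $0<\eta\le c_0(K+1)^{-\nu/m}$, there are nonnegative smooth functions

$$\varphi_\star,\ \varphi_\circ,\ \varphi_1,\dots,\varphi_K,\ \psi_1,\dots,\psi_K$$

with disjoint supports and unique maximizers. The height of $\varphi_\star$ is $c_0$, and the other heights are $\eta$. The RKHS having any subfamily as an orthonormal basis has kernel $\preceq k$.

*Proof.* Fix a nonnegative smooth bump with a unique maximum. Place a copy of height $c_0$ inside $(0,1/2)^m$. Place $2K+1$ disjoint copies of height $\eta$ and width $h\asymp(K+1)^{-1/m}$ inside $(1/2,1)^m$.

A combination $v$ of the small copies with coefficient vector $\theta$ satisfies $\|v\|_{H^l}\le C_l\,\eta h^{m/2-l}|\theta|$ for each integer $l\ge0$. Interpolating between $l=0$ and some $l>\nu+m/2$ gives

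$$\|v\|_{H^{\nu+m/2}}\le C\eta h^{-\nu}|\theta|\le C'c_0|\theta|.$$

The norm of $\varphi_\star$ is also $O(c_0)$. The Matérn norm is bounded by a constant multiple of this Sobolev norm. For small $c_0$, every combination of the bumps therefore has Matérn norm at most the Euclidean norm of its coefficients. A contractive inclusion of RKHSs implies domination of their kernels. ∎

These spaces belong to the framework of Oliveira (2026). Take $g(x,\theta)$ to be the combination with coefficients $\theta$, restrict $\theta$ to a spanning set $\Theta$, and let $k_\Theta$ be the linear kernel.

## B Proofs of main results

### B.1 Proof of Lemma 3.1

Suppose every $\phi(x)$ is within distance $\varepsilon$ of a subspace of dimension $N$. Projection onto this subspace splits any $P$-weighted Gram matrix as $G_1+G_2$, with both parts positive semidefinite. Here $G_1$ has rank at most $N$ and trace at most $\kappa^2$, while $\operatorname{tr}G_2\le\varepsilon^2$. Concavity of $\log\det$ gives

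$$\gamma(z)\le N\log(1+\alpha\kappa^2z)+\alpha z\varepsilon^2 .$$

In part 1 the feature set is compact, so $\varepsilon$ can be arbitrarily small. In part 2 take $\varepsilon=0$.

For part 3, monotonicity of the determinant lets us work with the kernel $Ck$. Partition the cube into cells of side $h$, and place in each a tensor grid with $l>\nu$ nodes per side. Lagrange interpolation of $x\mapsto e^{i\omega\cdot x}$ on a cell has error $O(\min\{1,(h|\omega|)^l\})$. The Matérn spectral density is $O(|\omega|^{-2\nu-m})$. Hence the span of the features at the $N=O(h^{-m})$ nodes gives

$$\varepsilon^2\le C\int\min\{1,(h|\omega|)^{2l}\}\,|\omega|^{-2\nu-m}\,d\omega=O(h^{2\nu}).$$

Choose $h\asymp z^{-1/(2\nu+m)}$. ∎

### B.2 Proof of Lemma 4.1

Compare the values of (1) at $g_t$ and at $f$. Strong convexity gives

$$\ell_{y_i}(g_t(x_i))-\ell_{y_i}(f(x_i))\ge\xi_ih_t(x_i)+\tfrac\alpha2h_t(x_i)^2,$$

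and (2) follows.

Put $H_t=\lambda_t\mathrm{Id}+\alpha V_t$ and $Y_t=\sum_{i<t}\xi_i\phi(x_i)$. Expanding the first term of (2) gives

$$\|h_t\|_{H_t}^2\le2\lambda_t\langle h_t,u_t-f\rangle-2\langle h_t,Y_t\rangle\le2\|h_t\|_{H_t}\big(\sqrt{\lambda_t}\,\rho_t+\|Y_t\|_{H_t^{-1}}\big).$$

For each $t$, apply Lemma A.1 with $v_i=\sqrt\alpha\,\phi(x_i)$, $\lambda=\lambda_t$ and failure probability $\delta/(t(t+1))$. A union bound gives $\|Y_t\|_{H_t^{-1}}\le\sqrt{\lambda_t}B_t$ for all $t$. Finally, $|h_t(x)|\le\|h_t\|_{H_t}\,\sigma_t(x)/\sqrt{\lambda_t}$. ∎

### B.3 Proof of Theorem 4.2

**Noise.** Let $n_t(x)=N_{t-1}(x)$ and $S_t(x)=\sum_{i<t}\xi_i\mathbb I[x_i=x]$. For each real $v$, the process $\exp(vS_t(x)-v^2\sigma_\ell^2n_t(x)/2)$ is a supermartingale. Ville's inequality gives, for $l\ge2$,

$$\mathbb P\big(\exists t:\ n_t(x)\le2^l,\ |S_t(x)|>2\sigma_\ell\sqrt{2^l\log l}\big)\le2l^{-2}.$$

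By Borel–Cantelli, there is an almost surely finite $C$ such that

$$S_t(x)^2\le C\,n_t(x)\log\log(n_t(x)+16)\qquad\text{for all }t,x. \tag{5}$$

Consequently,

$$Q_t:=\sum_{x:\,n_t(x)>0}\frac{S_t(x)^2}{\alpha n_t(x)}=O(\log\log t)=o(\lambda_t).$$

Set $A_t^2=\alpha\sum_xn_t(x)h_t(x)^2$. By (2) and Cauchy–Schwarz,

$$\lambda_t\|g_t-u_t\|^2+(A_t-\sqrt{Q_t})^2\le\lambda_t\rho_t^2+Q_t .$$

Almost surely $\rho_t\le\bar\rho_t$ eventually. Therefore

$$\|h_t\|\le2\rho_t+o(1),\qquad A_t^2\le(1+o(1))\,\lambda_t\bar\rho_t^2. \tag{6}$$

**Optimal queries.** Let $\Delta_{\min}$ be the smallest positive gap. Since $r_t\le2\kappa\|h_t\|$, every sufficiently late round with $\rho_t\le\Delta_{\min}/(8\kappa)$ queries an optimal point. These rounds have positive density, by the strong law.

Hence there is $c>0$ such that, for all large $t$, some optimal point $x_t^\star$ has $n_t(x_t^\star)\ge ct$. By (6), $h_t(x_t^\star)^2\le A_t^2/(\alpha ct)\to0$.

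**Suboptimal queries.** If $x_t=x$ is suboptimal, then $g_t(x)\ge g_t(x_t^\star)$, so $h_t(x)\ge\Delta_x-o(1)$. By (6),

$$n_t(x)\le(1+o(1))\frac{\lambda_t\bar\rho_t^2}{\alpha\Delta_x^2}.$$

Apply this at the last query of $x$ up to time $T$. Since $\lambda_t\bar\rho_t^2$ is non-decreasing and unbounded, (4) follows. Under Assumption 3, the envelope $\bar\rho_t=A(1+2\log(t+1))^\zeta$ gives the stated rate.

**Sharpness.** Take $\mathcal X=\{1,2,3\}$, $\mathcal H=\mathbb R^3$, squared loss and standard Gaussian noise. The class consists of

$$f=(1,0,0),\qquad g^{(s)}=(1,\,1+1/s,\,-s)\quad(s\ge1).$$

With probability $1/2$ the prior draws $f$. Otherwise it draws $g^{(s)}$ with $s=1+E^\zeta$, where $E$ is standard exponential. Assumption 3 holds for every $d$. An envelope is

$$\bar\rho_t=3+\big(\log(t+2)+2\log\log(t+2)\big)^\zeta\sim\log^\zeta t .$$

Every model other than $f$ queries point 2, so $R_T=N_T(2)$.

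Fix $\varepsilon\in(0,1)$. By Chernoff's bound and Borel–Cantelli, for all large $T$, at least $T^\varepsilon/8$ rounds in $(T/2,T]$ draw $g^{(s)}$ with $s\ge((1-\varepsilon)\log T)^\zeta$. If all of them query point 2, then $N_T(2)\ge T^\varepsilon/8$. Otherwise $g_t=f$ in one of them, and comparison with $u_t$ gives

$$\lambda_ts^2\le(1+1/s)^2n_t(2)+4|S_t(2)| .$$

By (5), $N_T(2)\ge(1-o(1))(1-\varepsilon)^{2\zeta}\lambda_T\log^{2\zeta}T$ in either case. Let $\varepsilon\downarrow0$ along a sequence and combine with (4). ∎

### B.4 Proof of Lemma 4.3

Define $s_t$ as in Lemma A.2 with $\Lambda=\lambda_{4n}$. For $i\le t\le4n$ we have $\sigma_t\le s_t\le s_i$ pointwise.

Let $n<i<t\le4n$. Since $g_t(x_t)\ge g_t(x_i)$, we have $r_t-r_i\le h_t(x_t)-h_t(x_i)$. By (3),

$$r_t\le r_i+2(\rho_t+\varepsilon)\big(s_i(x_i)+s_t(x_t)\big). \tag{7}$$

Also, in every round,

$$r_t\le2\sup_x|h_t(x)|\le4\kappa(\rho_t+B_t). \tag{8}$$

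By Lemma A.2, each $I_j$ contains a round $i_j$ with $s_{i_j}(x_{i_j})\le W_j$. Inequality (8) gives $r_{i_0}\le8\kappa\varepsilon$. Inequality (7) gives

$$r_{i_j}\le r_{i_{j-1}}+4\cdot2^j\varepsilon\,(W_{j-1}+W_j).$$

Summing over $j$, we obtain $r_{i_J}\le8\kappa\varepsilon+12\sum_j2^j\varepsilon W_j$.

Now apply (7) with $i=i_J$ and average over $t\in(2n,4n]$. By Lemma A.2, the root mean square of $s_t(x_t)$ over these rounds is at most $W(2n/\Lambda)\le W_J$. Cauchy–Schwarz completes the proof. ∎

### B.5 Proof of Theorem 4.4

The blocks $(2n,4n]$ with $n=1,2,4,\dots$ cover all rounds after the second.

**Part 1.** Fix $\delta,\varepsilon>0$ and work on (3). Since $\gamma(\sqrt t)=o(\sqrt t)$, we have $B_t\to0$. For large $n$, apply Lemma 4.3 with $J=0$ and $I_0=\{i\in(n,2n]:\rho_i\le\varepsilon\}$.

By the strong law, $|I_0|/n$ has a positive limit, so $W_0\to0$. The block averages of $\rho_t^2$ remain bounded. Thus the block averages of $r_t$ have limit superior at most $8\kappa\varepsilon$. Let $\varepsilon$ and then $\delta$ tend to zero along sequences.

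**Part 2.** For each block, put $L=\log(en/\delta)$ and $\varepsilon=C_1L^bn^{-\mu_\beta}$, where $C_1\ge1$ is a large constant. Use Lemma 4.1 with $\delta/3$, and take a union bound in Assumption 3. With probability at least $1-2\delta/3$, inequality (3) holds and, in every block and for all $n<t\le4n$,

$$\rho_t\le CL^\zeta,\qquad B_t^2\le CL^bn^{a(1-\beta)-\beta}\le\varepsilon^2 .$$

If $\varepsilon>1$, then (8) gives $r_t\le CL^\zeta\varepsilon$ throughout the block.

Suppose now that $\varepsilon\le1$, and set $J=\lfloor\log_2(1/\varepsilon)\rfloor$. Since $\mu_\beta\le1/2$, we have $J+1\le\min\{n,L\}$. Choose $J+1$ consecutive disjoint windows in $(n,2n]$, each of length at least $n/(2L)$. Let $I_j$ consist of the rounds in window $j$ with $\rho_i\le2^j\varepsilon$.

The variable $|I_j|$ is binomial. Because $D\ge d$ and $2^j\varepsilon\le1$, its mean is at least $2M_j$, where

$$M_j=\frac{c_\star n(2^j\varepsilon)^D}{4L}\ge\frac{c_\star C_1^2L}4 .$$

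The last inequality uses $D\ge2$, $b\ge1$ and $D\mu_\beta\le1$. For large $C_1$, Chernoff's bound gives $\mathbb P(|I_j|<M_j)\le e^{-M_j/4}\le e^{-3L}$. The sum of these probabilities over all $j$ and all blocks is at most $\delta/3$.

Assumption 2, the inequality $1/D\le(1-a)/2$, and boundedness of $W$ imply

$$W(z)\le Cz^{-1/D}\log^{b/2}(e+z)\qquad(z>0).$$

When $|I_j|\ge M_j$, it follows that

$$2^j\varepsilon W_j\le CL^{b/2}\big(L\lambda_{4n}/n\big)^{1/D}\le CL^bn^{-\mu_\beta}.$$

Since $2^J\varepsilon\ge1/2$, a bound of the same order holds for $W_J$. Lemma 4.3 now bounds the block average by $CL^{b+\zeta+1}n^{-\mu_\beta}$.

Sum over the blocks with $2n<T$, and use (8) for the first two rounds. Finally, both terms defining $\mu_\beta$ equal $\mu$ when $\beta=1-D\mu$. ∎

### B.6 Proof of Theorem 4.5

We use the orthonormal bumps of Lemma A.3. Write $x^\star,x^\circ,x^j$ for the maximizers of $\varphi_\star,\varphi_\circ,\varphi_j$. The *cost* of a model is its value in (1) minus the data loss of $f$. We give two constructions and then show that one of them applies to each schedule.

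#### Strong regularization

Suppose $\lambda_n\ge\sqrt n$ for some large $n$. Set

$$T=2n,\qquad K=\lceil n^{a/2}\rceil,\qquad \eta=c_03^{-\nu/m}n^{-(1-a)/4},\qquad M=\frac n{4K}.$$

These choices satisfy Lemma A.3 for both values of $a$, and $M\eta^2\le\sqrt n/4$.

The class consists of $f=\varphi_\circ/2$ and the models $f+\varphi_j$, $1\le j\le K$. The prior puts mass $1/2$ on $f$ and $1/(2K)$ on each other model. This problem lies in $\mathfrak P$, and its kernel has rank two when $a=0$. Every model other than $f$ incurs regret $\eta/2$.

With probability $1-o(1)$, both of the following hold for all $j$:

- the initialization $f+\varphi_j$ is drawn at least $M$ times in $(n,2n]$;
- for each $l\le T$, the noise sum over the first $l$ visits to $x^j$ has absolute value at most $\sqrt{6l\log T}$.

Consider a round in $(n,2n]$ with initialization $f+\varphi_j$ and at most $M$ earlier visits to $x^j$. The initialization itself costs at most

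$$M\eta^2/2+\eta\sqrt{6M\log T}\le(1/8+o(1))\sqrt n,$$

whereas $f$ costs at least $\sqrt n/2$. The query is therefore suboptimal.

So, for each $j$, either $x^j$ is queried more than $M$ times, or at least $M$ rounds with initialization $f+\varphi_j$ are suboptimal. One of these alternatives holds for at least $K/2$ indices. Hence, with probability $1-o(1)$,

$$R_T\ge\frac{KM}2\cdot\frac\eta2=\frac{n\eta}{16}\asymp T^{1-(1-a)/4}. \tag{9}$$

#### Fitting the noise

Fix $s\in(0,1/2)$ and put $\Delta=T^{-s}$ and $\iota=1/T$. We use either $K=0$ or

$$K=\big\lceil(8\Delta\sqrt T)^{2a/(1+a)}\big\rceil,\qquad a=\frac m{2\nu+m}. \tag{10}$$

Choice (10) is used only for schedules with $\lambda_t/\log t\to\infty$. Let $\eta=c_0(K+1)^{-\nu/m}$. Set $v_t=0$ if $K=0$, and $v_t=\eta\Delta\sqrt t/8$ otherwise. Under (10), the identity $1+\nu/m=(1+a)/(2a)$ gives

$$\eta\Delta\sqrt T\le K/8,\qquad v_t\asymp K\sqrt{t/T}. \tag{11}$$

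Let $\mathcal W=\{w\in[0,\infty)^K:|w|\le\Delta\}$, with $|\cdot|$ the Euclidean norm. The class consists of

$$\begin{aligned}
f&=\iota\varphi_\circ+\Delta\varphi_\star,\\
g_{0,w}&=\iota\varphi_\circ-\textstyle\sum_lw_l\varphi_l&&(w\in\mathcal W),\\
g_{j,w}&=g_{0,w}+2\iota\varphi_j-\psi_j&&(1\le j\le K,\ w\in\mathcal W,\ w_j=0).
\end{aligned}$$

For large $T$, their unique maximizers are $x^\star$, $x^\circ$ and $x^j$, respectively. The bumps $\psi_j$ are never observed. They serve to tie the fitted index $j$ to the initialization.

The prior puts mass $\Delta^d/4$ on $f$, mass $1/(2K)$ on each $g_{j,0}$ with $j\ge1$, and the remaining mass on $g_{0,0}$. That remaining mass is at least $1/4$, and $\|g_{0,0}-f\|=\Delta$. Thus the problem lies in $\mathfrak P$. Its kernel has rank two if $K=0$.

**Claim.** *Suppose $T$ is large and one of the following holds:*

- *(B) $\lambda_t\Delta^2\le v_t+1/2$ for all $t\le T$;*
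- *(C) $t\Delta^{d+2}\le v_t+1/2$ for all $t\le T$.*

*Then $R_T\ge c_0T\Delta/4$ with probability at least $10^{-4}$.*

*Step 1: misleading observations at the optimum.* Generate the noise at the $l$th visit to $x^\star$ as $e_l$. Generate the noise at any other query in round $t$ as $\epsilon_t$. All these variables are independent standard Gaussians. Put

$$G=c_0\Delta,\qquad n_0=\lceil G^{-2}\rceil,\qquad Z_l=lG^2/2+G(e_1+\dots+e_l).$$

The first $l$ visits to $x^\star$ add $Z_l$ to the cost of every model other than $f$. Consider the event

$$Z_l\le(l-n_0)G^2-2\qquad\text{for all }l\ge n_0. \tag{12}$$

Since $n_0G^2\in[1,2]$, we have $\mathbb P(Z_{n_0}\le-3)\ge\Phi(-3.5)$, where $\Phi$ is the normal distribution function. The process $\exp(Z_l-Z_{n_0}-(l-n_0)G^2)$, $l\ge n_0$, is a mean-one martingale independent of $Z_{n_0}$. By Ville's inequality, (12) has probability at least

$$\Phi(-3.5)(1-e^{-1})>1.4\cdot10^{-4}.$$

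*Step 2: concentration.* Let $M_t$ count the rounds $i<t$ with $u_i=f$. For $j\ge1$, let $n_j$ count those with $u_i=g_{j,0}$, and let $S_j$ be the sum of their $\epsilon_i$. We suppress the dependence of $n_j$ and $S_j$ on $t$. Gaussian and binomial tail bounds show that, with probability $1-o(1)$, for all $j$ and all $t,l\le T$,

$$\begin{gathered}
|S_j|\le\sqrt{6n_j\log T},\qquad |e_1+\dots+e_l|\le\sqrt{6l\log T},\\
M_t\le t\Delta^d/2+C\log T,\qquad n_j\le t/K+C\log T .
\end{gathered}$$

Write $S_j^-=\max\{-S_j,0\}$. Under (10) we also have, with probability $1-o(1)$,

$$\sum_j(S_j^-)^2\ge t/16\qquad(1/\Delta\le t\le T). \tag{13}$$

To prove this, note first that $\bar n=\sum_jn_j\ge t/4$ throughout this range, with probability $1-o(1)$. Given the initializations, the variables $(S_j^-)^2$ are independent and nonnegative, with means $n_j/2$ and second moments $3n_j^2/2$. Chernoff's method and the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, give

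$$\mathbb P\Big(\sum_j(S_j^-)^2<\bar n/4\ \Big|\ (u_i)\Big)\le\exp\Big(-\frac{\bar n}{48\max_jn_j}\Big).$$

The ratio $\bar n/\max_jn_j$ is at least $c\min\{K,t/\log T\}$, which exceeds a positive power of $T$. A union bound proves (13).

From now on, work on (12) and all the events of this step. For large $T$, their intersection has probability at least $10^{-4}$.

*Step 3: the gain from fitting noise.* Define

$$\Psi(w)=\frac{\lambda_t}2|w|^2+\sum_j\Big(\frac12n_j\eta^2w_j^2+\eta w_jS_j\Big),\qquad \Psi^*=\min_{w\in\mathcal W}\Psi(w)\le0 .$$

We claim that

$$\Psi^*\le\lambda_t\Delta^2/2-v_t+1\qquad(t\le T). \tag{14}$$

If $K=0$ or $t<1/\Delta$, this holds because $v_t\le1$. Otherwise take $w=\Delta S^-/|S^-|$. By (13), the linear terms sum to at most $-2v_t$. By (11), the quadratic data terms sum to at most

$$\tfrac12\eta^2\Delta^2(t/K+C\log T)\le v_t/2+o(1).$$

This proves (14).

Under (10), three further quantities are at most $\lambda_t/16$, uniformly in $t\le T$, once $T$ is large.

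- The increase in $\Psi$ caused by setting one coordinate $w_j$ to zero. It is zero if $n_j=0$, and otherwise at most $\min\{\Delta|S_j|,\ S_j^2/(2n_j)\}$.
- The absolute value of $\chi_j=2n_j\iota^2\eta^2-2\iota\eta S_j$.
- The value $Z_l$, for $l\le\min\{t,n_0\}$.

Indeed, Step 2 bounds each of them by $o(1)$ when $t<1/\Delta$, and by $O(\log T)$ otherwise. In the first range $\lambda_t\ge\lambda_1$. In the second, $\lambda_t/\log T\to\infty$ uniformly.

*Step 4: induction.* Let $N$ be the number of visits to $x^\star$ before round $t$. We prove the following two statements by induction on $t$.

- Each $x^j$ has been queried exactly in the rounds initialized at $g_{j,0}$.
- $N\le n_0$ under (B), and $N\le n_0+M_t$ under (C).

By the first statement, the data term of $g_{0,w}$ is $\Psi(w)-\lambda_t|w|^2/2+Z_N$. The data term of $g_{j,w}$ is the same quantity plus $\chi_j$.

Suppose $N\ge n_0$. Under (B), (12) gives $Z_N\le-2$. Under (C), it gives $Z_N\le M_t\Delta^2-2\le v_t/2-7/4+o(1)$. Combining these bounds with (14),

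$$\Psi^*+Z_N<\begin{cases}-\lambda_t\Delta^2/2&\text{under (B)},\\ \phantom{-}\lambda_t\Delta^2/2&\text{under (C)}.\end{cases} \tag{15}$$

*Case $u_t=g_{j,0}$ with $j\ge1$.* By Step 3, the best model with index $j$ costs at most $\Psi^*+Z_N+\lambda_t/8$. Any model with another index, including index $0$, lacks $\psi_j$ and costs at least $\Psi^*+Z_N+7\lambda_t/16$. The model $f$ costs at least $\lambda_t(1+\Delta^2)/2$. This also exceeds the best cost with index $j$: use Step 3 if $N<n_0$, and (15) otherwise. Hence $x_t=x^j$.

*Case $u_t\in\{g_{0,0},f\}$.* For $j\ge1$, the model $g_{j,w}$ costs at least $7\lambda_t/16$ more than $g_{0,w}$. So no $x^j$ is queried. If $N<n_0$, the bound on $N$ is preserved whatever the query. Suppose then that $N\ge n_0$.

- If $u_t=g_{0,0}$, the best $g_{0,w}$ costs $\Psi^*+Z_N$, while $f$ costs $\lambda_t\Delta^2/2$. By (15), $f$ is not selected.
- If $u_t=f$, these costs are $\lambda_t\Delta^2/2+\Psi^*+Z_N$ and $0$. Under (B), $f$ is again not selected. Under (C), $M_t$ increases by one.

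This completes the induction. The optimum is queried at most $n_0+M_T+1=o(T)$ times. Every other query has regret at least $G-\iota\eta\ge G/2$. The claim follows.

#### Choosing the construction

Take $s$ with $\mu<s<\min\{\mu',1/2\}$. If $s>(1-a)/4$ and $\lambda_n\ge\sqrt n$ infinitely often, then (9) proves the theorem. Otherwise one of the following holds:

- (i) $s>(1-a)/4$ and $\lambda_t\le C\sqrt t$ for all $t$;
- (ii) $s>1/(2+d(1+a))$.

For the rank-two statement, where $a=0$, take $K=0$. For large $T$, (i) gives (B) and (ii) gives (C).

Now let $a=m/(2\nu+m)$. If $\liminf_t\lambda_t/\log t<\infty$, then (B) holds with $K=0$ for infinitely many $T$. Otherwise use (10), so that $K\asymp T^{(1-2s)a/(1+a)}$.

- In case (i), $\sqrt T\Delta^2=o(K)$, and (11) gives (B).
- In case (ii), $T\Delta^{d+2}=o(K)$, and (11) gives (C).

In every case the claim yields $R_T\ge c_0T^{1-s}/4\ge T^{1-\mu'}$, with probability at least $10^{-4}$, for infinitely many $T$. ∎

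### B.7 Proof of Proposition 4.6

We repeat the upper-bound argument of Section B.3, with $p_{\tau_t}$ in place of $f$ in round $t$. Inequality (2) is deterministic and holds with $\alpha=1$ for both losses. Three inputs to that argument need checking.

*Gaps and norms.* Every $p_\tau$ has the same maximizers as $f$. Since $\mathcal H$ is finite-dimensional, $\tau\mapsto p_\tau$ is continuous in $\mathcal H$. By compactness of $\mathcal T$, the positive gaps of $p_\tau$ are uniformly bounded below, its values are bounded away from $0$ and $1$, and its norm is bounded. In particular, $\|u_t-p_{\tau_t}\|=O(\bar\rho_t)$ almost surely.

*Noise.* Index the noise variables by point and visit number, which gives an i.i.d. sequence at each point. The Smirnov–Chung law (Chung, 1949) states that the empirical distribution functions $F_n$ of such a sequence satisfy $\sup_s|F_n(s)-F(s)|=O(\sqrt{\log\log n/n})$ almost surely. For a label $z$, the score at $p=p_\tau(x)$ is either $p-z$ or $(p-z)/(p(1-p))$. Hence (5) holds uniformly over $\tau\in\mathcal T$.

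*Accurate initializations.* Fix $r>0$. Cover $\{p_\tau:\tau\in\mathcal T\}$ by finitely many balls of radius $r/2$ centred in this set. Each has positive prior mass, so

$$\inf_{\tau\in\mathcal T}\mathbb P(\|u_1-p_\tau\|\le r)>0 .$$

The threshold $\tau_t$ is fixed before $u_t$ is drawn. By the strong law for bounded martingale differences, the rounds with $\|u_t-p_{\tau_t}\|\le r$ have positive lower density.

With these inputs, Section B.3 gives $N_T(x)=O(\lambda_T\bar\rho_T^2)$ for every suboptimal $x$. Summing over $x$ proves the proposition. ∎
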